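# Linear Programming with Three Recursive Calls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Gärtner and Schurr that a linear program with $m$ equality constraints and $n=2m$ nonnegative variables can be solved deterministically in time $O(2.58^m)$, in the RAM model with unit-cost real arithmetic. The proof yields the better bound $O(2.42^m)$. It replaces the sink-finding algorithm of Szabó and Welzl by a recursion with three calls, and the power series analysis of the perturbed program by one scalar identity. A few more lines recover the reduction of linear programming to unique sink orientations, including the certificates for infeasibility and unboundedness.

## 1 Introduction

A linear program (LP) in standard form is a problem

$$
\text{(LP)}\qquad \max\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x\ge 0, \tag{1.1}
$$

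where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$. We make no assumptions on rank, degeneracy, feasibility or boundedness. By *solving* (1.1) we mean producing one of the following.

- A certificate of *infeasibility*: a vector $q$ with $A^Tq\ge0$ and $b^Tq<0$.
- A certificate of *unboundedness*: a feasible point and a vector $p\ge0$ with $Ap=0$ and $c^Tp>0$.
- An *optimal pair*: a feasible point $x$ and a vector $y$ with $A^Ty\ge c$ and $b^Ty=c^Tx$.

Time is measured in the RAM model, where exact arithmetic operations and comparisons of real numbers have unit cost. "Polynomial" means polynomial in $m$ and $n$.

Gärtner and Schurr [4, Theorem 1.1] proved that (1.1) can be solved in time $O(1.606^{2m})=O(2.58^m)$ if $n=2m$. Our main result implies theirs.

**Theorem 1.1.** *A deterministic algorithm solves any LP (1.1) in time $(m+n)^{O(1)}(1+\sqrt2)^{n/2}$. For $n=2m$, this is $O(2.42^m)$.*

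The proof in [4] goes through *unique sink orientations* (USO), the orientations of the cube graph in which each nonempty face has exactly one sink. We do not need them for Theorem 1.1. Since the reduction is of independent interest, we reprove it too.

**Theorem 1.2** (Gärtner and Schurr [4]). *Any LP (1.1) defines a USO of the $n$-cube such that the orientations of the edges at a given vertex can be computed in polynomial time, and such that the LP can be solved in polynomial time once the sink is known.*

The original argument has two substantial parts. First, the LP is perturbed to a strictly convex quadratic program with a parameter $\varepsilon$. Its candidate solutions are expanded into power series, whose coefficients are identified through seven auxiliary least-squares problems. Second, the sink is found with the improved Fibonacci Seesaw of Szabó and Welzl [11]. The plain Seesaw, with base $1.618\ldots$, is too slow, and the base $1.606$ needs a separate strategy for the 4-cube.

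We keep the perturbation and replace both parts.

- An orientation forgets the objective values of the candidates. We use these values to keep, for each candidate, either its point or its gradient. Solving a subproblem with four fewer sign constraints then leaves at most two signs wrong, and two more calls repair them.
- We never determine the power series. One identity shows that the optimal solution has at most a simple pole at $\varepsilon=0$, and the certificates follow by comparing two coefficients.

Only linear algebra and elementary calculus are used.

The running time is no longer a record. A recent preprint of OpenAI [8] gives a strongly polynomial algorithm for LP, and Li, Tang and Fang [5] lower its exponent. These results imply the time bound, but by far longer arguments involving lattice reduction and a recursive price search; see [3] for an exposition of one ingredient. Our aim is a simple proof, and we use nothing from these works.

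Several ideas are borrowed. The perturbation, the symbolic treatment of $\varepsilon$ and the form of the certificates come from [4]; regularizations of this kind are classical [2, 6]. The orientation goes back to Stickney and Watson [10]. Playing solutions of opposite subproblems against each other is the idea of the Seesaw [11] and of the inductive proofs of Farkas' lemma for oriented matroids [1]. Running a decision procedure at the unknown optimal value is Megiddo's parametric search [7], and our pair of procedures also resembles Pearl's SCOUT [9]. To our knowledge, the recursion of Lemma 2.1 is new.

Section 2 presents the recursion, and Section 3 applies it to quadratic programs. Section 4 completes the proof of Theorem 1.1, and Section 5 proves Theorem 1.2.

## 2 Faces and witnesses

We identify the vertices of the $n$-cube with the subsets of $[n]=\{1,\dots,n\}$. A *face* is a pair $(P,Q)$ of disjoint subsets of $[n]$; its vertices are the sets that contain $P$ and avoid $Q$. Throughout, $N=[n]\setminus(P\cup Q)$, and $|N|$ is the *dimension* of the face. Writing $x_J$ for the restriction of $x$ to the coordinates in $J$, we associate with the face the cone

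$$
K(P,Q)=\{x\in\mathbb R^n \mid x_Q=0,\ x_N\ge0\}.
$$

Note that $x^Ty\ge0$ for $x\in K(P,Q)$ and $y\in K(Q,P)$.

**Definition 2.1.** *Two sets $X,Y\subseteq\mathbb R^n$ are* opposed *if $x^Ty<0$ for all $x\in X$ and $y\in Y$. A* witness *for the face $(P,Q)$ is either a vector in $X\cap K(P,Q)$, called* primal*, or a vector in $Y\cap K(Q,P)$, called* dual*.*

A witness is always handed over together with its type. The following lemma is the core of the paper.

**Lemma 2.1.** *Let $X,Y$ be opposed, and let $(P,Q)$ have dimension $2k\ge2$. Suppose a subroutine returns a witness for any proper subface. Then a witness for $(P,Q)$ can be found with at most three calls: one in dimension $\max(2k-4,0)$ and two in dimension $2k-2$.*

*Proof.* Choose disjoint two-element sets $S,T\subseteq N$; if $k=1$, take $S=N$ and $T=\emptyset$ instead.

*First call: the face $(P\cup S,Q\cup T)$.* We may assume that the answer is primal. Indeed, for $k=1$ a dual answer is already a witness for $(P,Q)$, and for $k\ge2$ we can exchange the roles of $(X,P,S)$ and $(Y,Q,T)$. So we have a vector $x\in X\cap K(P\cup S,Q)$.

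*Second call: the face $(P,Q\cup S)$.* A primal answer is a witness for $(P,Q)$. Otherwise we have a vector $y\in Y\cap K(Q\cup S,P)$.

For any $x'\in X\cap K(P\cup S,Q)$ and $y'\in Y\cap K(Q\cup S,P)$, the coordinates outside $S$ contribute nonnegatively to $x'^Ty'<0$. Hence

$$
\sum_{\ell\in S}x'_\ell\, y'_\ell<0. \tag{2.1}
$$

If $x_S\ge0$ or $y_S\ge0$, then $x$ or $y$ is a witness for $(P,Q)$. Otherwise both have a negative entry in $S$. By (2.1), they cannot both be negative at one element of $S$ and both nonnegative at the other. So we can write $S=\{i,j\}$ with $x_i<0$ and $y_j<0$.

*Third call: the face $(P\cup\{j\},Q\cup\{i\})$.* A primal answer $x'$ has $x'_i=0$, so (2.1) gives $x'_jy_j<0$ and thus $x'_j>0$. A dual answer $y'$ has $y'_j=0$, so (2.1) gives $x_iy'_i<0$ and thus $y'_i>0$. In both cases, the answer is a witness for $(P,Q)$. $\square$

The procedure inspects only the types and signs of the answers, and it outputs one of them. Applying it recursively gives the following.

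**Corollary 2.1.** *If an oracle returns witnesses for faces of dimension $0$, then a witness for a face of dimension $2k$ can be found with at most $t_k$ oracle calls, where*

$$
t_{-1}=t_0=1,\qquad t_k=t_{k-2}+2t_{k-1}\quad(k\ge1).
$$

Since $\rho=1+\sqrt2$ satisfies $\rho^2=1+2\rho$, we have $t_k\le\rho^{k+1}$.

## 3 Strictly convex quadratic programming

Let $f:\mathbb R^n\to\mathbb R$ be a quadratic function with positive definite Hessian. It has a unique minimizer on each cone $K(P,Q)$, and we denote the minimum value by $v^*(P,Q)$.

For $B\subseteq[n]$, let $z(B)$ minimize $f$ over the vectors that vanish outside $B$, and set

$$
g(B)=\nabla f(z(B)),\qquad v(B)=f(z(B)).
$$

To *evaluate* $B$ is to compute these three objects. The point $z(B)$ is characterized by two linear conditions: it vanishes outside $B$, and its gradient vanishes on $B$. In particular $g(B)^Tz(B)=0$, so strict convexity gives

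$$
f(x)\ \ge\ v(B)+g(B)^Tx\qquad\text{for all }x,\text{ with equality only for }x=z(B). \tag{3.1}
$$

We call $B$ *optimal* for $(P,Q)$ if $z(B)$ is the minimizer of $f$ on $K(P,Q)$. Here are the Karush–Kuhn–Tucker conditions in this language.

**Lemma 3.1.** *A set $B$ is optimal for $(P,Q)$ if and only if $z(B)\in K(P,Q)$ and $g(B)\in K(Q,P)$. If $z^*$ is the minimizer on $K(P,Q)$, then $B^*=P\cup\{j\in N\mid z^*_j>0\}$ is optimal.*

*Proof.* Without leaving $K(P,Q)$, we can move any coordinate of $z^*$ in $B^*$ slightly in both directions, and any coordinate in $N\setminus B^*$ upward. So $\nabla f(z^*)$ vanishes on $B^*$ and is nonnegative on $N\setminus B^*$. This shows $z^*=z(B^*)$ and $\nabla f(z^*)\in K(Q,P)$, which proves the second claim and the "only if" part. Conversely, if $g(B)\in K(Q,P)$, then (3.1) gives $f\ge v(B)$ on $K(P,Q)$, and $z(B)$ attains this bound. $\square$

Any threshold on the values now produces opposed sets.

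**Lemma 3.2.** *Let $L$ be an interval $(-\infty,\lambda)$ or $(-\infty,\lambda]$. Then*

$$
X=\{z(B)\mid v(B)\in L\},\qquad Y=\{g(B)\mid v(B)\notin L\}
$$

*are opposed, and a witness for $(P,Q)$ is primal if and only if $v^*(P,Q)\in L$.*

*Proof.* If $v(B)\in L$ and $v(C)\notin L$, then (3.1) gives $g(C)^Tz(B)\le v(B)-v(C)<0$. A primal witness $z(B)$ shows $v^*(P,Q)\le v(B)\in L$. By (3.1), a dual witness $g(C)$ shows $v^*(P,Q)\ge v(C)\notin L$. $\square$

**Theorem 3.1.** *An optimal set for a face of dimension $2k$ can be found with at most $(3k+1)t_k$ evaluations. The algorithm depends on $f$ only through the signs of the entries of $z(B)$ and $g(B)$, and the signs of the differences $v(B)-v(C)$, for evaluated sets $B,C$.*

*Proof.* We use Lemma 2.1 twice, first to decide and then to optimize.

*The procedure* $\mathrm{Test}(P,Q,\lambda)$ decides whether $v^*(P,Q)<\lambda$. Take $L=(-\infty,\lambda)$. One evaluation gives a witness for a face $(B,[n]\setminus B)$ of dimension $0$, namely $z(B)$ if $v(B)<\lambda$, and $g(B)$ otherwise. By Corollary 2.1, we obtain a witness for $(P,Q)$ with at most $t_k$ evaluations. By Lemma 3.2, its type answers the question.

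*The procedure* $\mathrm{Solve}(P,Q)$ returns an optimal set. In dimension $0$, it evaluates and returns $P$. Otherwise it runs Lemma 2.1 for $L=(-\infty,v^*(P,Q)]$. Although we do not know this interval, we can answer the call for a subface $(P',Q')$ as follows.

1. Compute $B=\mathrm{Solve}(P',Q')$.
2. Run $\mathrm{Test}(P,Q,v(B))$. If $v^*(P,Q)<v(B)$, answer with the dual witness $g(B)$. Otherwise answer with the primal witness $z(B)$.

By Lemma 3.1, the answer is indeed a witness for $(P',Q')$. Since $v^*(P,Q)\in L$, the resulting witness for $(P,Q)$ is primal by Lemma 3.2. It is therefore a point $z(B)\in K(P,Q)$ with $v(B)\le v^*(P,Q)$, and we return the optimal set $B$.

Let $e_k$ be the largest number of evaluations made by Solve in dimension $2k$, and put $e_{-1}=e_0=1$. For $k\ge1$, induction gives

$$
e_k\le e_{k-2}+2e_{k-1}+3t_k\le(3k-2)(t_{k-2}+2t_{k-1})+3t_k=(3k+1)t_k. \qquad\square
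$$

## 4 LP-induced quadratic programs

For $\varepsilon>0$, we apply Section 3 to

$$
f_\varepsilon(x)=\frac1{2\varepsilon}\|Ax-b\|^2-c^Tx+\frac\varepsilon2\|x\|^2 .
$$

Up to a positive factor and an additive constant, this is the function used in [4]. Its Hessian $A^TA/\varepsilon+\varepsilon I$ is positive definite.

**Lemma 4.1.** *The entries of $z(B)$ and $g(B)$, and the values $v(B)$, are rational functions of $\varepsilon$ that can be computed in polynomial time. There is an $\varepsilon_0>0$ such that all these entries and all differences $v(B)-v(C)$ have constant sign on $(0,\varepsilon_0)$. Each such sign can be computed in polynomial time.*

*Proof.* Let $A_B$ consist of the columns of $A$ indexed by $B$. Then $z(B)_B$ is the unique solution of

$$
(A_B^TA_B+\varepsilon^2I)\,x_B=A_B^Tb+\varepsilon c_B .
$$

The determinants in Cramer's rule are polynomials in $\varepsilon$ of degree at most $2n$. We obtain them by Gaussian elimination at $\varepsilon=1,\dots,2n+1$ and interpolation. Substitution gives $g(B)$ and $v(B)$. For small $\varepsilon>0$, the sign of a nonzero rational function is that of the ratio of the lowest nonzero coefficients of its numerator and denominator. There are finitely many functions, so one $\varepsilon_0$ serves for all. $\square$

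We never need to compute $\varepsilon_0$. It remains to get from the minimizer of $f_\varepsilon$ on the orthant $K(\emptyset,\emptyset)$ back to the LP.

**Theorem 4.1.** *Let $B$ be optimal for $(\emptyset,\emptyset)$ for all small $\varepsilon>0$. Then $x=z(B)$ and $y=(Ax-b)/\varepsilon$ have expansions*

$$
x=p/\varepsilon+\bar x+O(\varepsilon),\qquad y=q/\varepsilon+\bar y+O(\varepsilon), \tag{4.1}
$$

*and the following statements hold.*

*(i) If $q\ne0$, then $q$ certifies that (1.1) is infeasible.*

*(ii) If $q=0$ and $p\ne0$, then $\bar x+\tau p$ is feasible for all large $\tau$, and $p$ certifies that (1.1) is unbounded.*

*(iii) If $q=0$ and $p=0$, then $(\bar x,\bar y)$ is an optimal pair.*

*Given $B$, this solves the LP in polynomial time.*

*Proof.* Let $s=g(B)$, so that

$$
Ax=b+\varepsilon y,\qquad s=A^Ty-c+\varepsilon x. \tag{4.2}
$$

By Lemma 3.1, we have $x,s\ge0$. Moreover, $x$ vanishes outside $B$ and $s$ vanishes on $B$. Substituting (4.2) into $x^Ts=0$ gives

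$$
\varepsilon\left(\|x\|^2+\|y\|^2\right)=c^Tx-b^Ty .
$$

By the Cauchy–Schwarz inequality, $\varepsilon\|(x,y)\|\le\|(c,b)\|$. So the rational functions $\varepsilon x$ and $\varepsilon y$ have no pole at $0$, which proves (4.1). Comparing coefficients in (4.2), we get

$$
Ap=0,\qquad A\bar x=b+q,\qquad s=A^Tq/\varepsilon+\bar s+O(\varepsilon),\quad\text{where }\ \bar s=A^T\bar y-c+p .
$$

In each coordinate of $x$ and $s$, the first nonzero coefficient, if there is one, is positive. Hence, for all large $\tau$,

$$
p\ge0,\qquad A^Tq\ge0,\qquad \bar x+\tau p\ge0,\qquad \bar s+\tau A^Tq\ge0. \tag{4.3}
$$

The coefficients $p,\bar x$ of $x$ vanish outside $B$, and the coefficients $A^Tq,\bar s$ of $s$ vanish on $B$. Therefore

$$
0=\bar x^TA^Tq=b^Tq+\|q\|^2,\qquad 0=p^T\bar s=\|p\|^2-c^Tp. \tag{4.4}
$$

If $q\ne0$, then $A^Tq\ge0$ and $b^Tq<0$, which is (i). If $q=0$, then $\bar x+\tau p$ is feasible for large $\tau$, and $c^Tp=\|p\|^2$ gives (ii). If also $p=0$, then $\bar x$ is feasible, $A^T\bar y-c=\bar s\ge0$, and $b^T\bar y-c^T\bar x=\bar x^T\bar s=0$, which is (iii).

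Finally, the coefficients in (4.1) are obtained by dividing the polynomials from Lemma 4.1, and a suitable $\tau$ by a ratio test. $\square$

*Proof of Theorem 1.1.* We may assume $n=2k$, adding a variable with zero column and zero cost if necessary. Run $\mathrm{Solve}(\emptyset,\emptyset)$ on $f_\varepsilon$, using the signs from Lemma 4.1. This simulates the algorithm for all $\varepsilon\in(0,\varepsilon_0)$ at once, so Theorem 4.1 applies to the output. There are at most $(3k+1)(1+\sqrt2)^{k+1}$ evaluations, with polynomial work for each. For $n=2m$, the polynomial factor is absorbed because $1+\sqrt2<2.42$. $\square$

## 5 The LP-induced USO

The orientation comes from the same two facts, inequality (3.1) and Lemma 3.1.

*Proof of Theorem 1.2.* Fix $\varepsilon\in(0,\varepsilon_0)$. For $j\in B$ and $C=B\setminus\{j\}$, we claim that

$$
z(B)_j>0\iff g(C)_j<0. \tag{5.1}
$$

If $z(B)=z(C)$, both numbers are zero. Otherwise, two applications of (3.1) give

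$$
v(B)>v(C)+g(C)_j\,z(B)_j\qquad\text{and}\qquad v(C)>v(B),
$$

so the two numbers have a negative product. This proves the claim.

Direct the edge from $C$ to $B$ if the conditions in (5.1) hold, and from $B$ to $C$ otherwise. A vertex $B$ of a face $(P,Q)$ is then a sink of that face if and only if

$$
z(B)_j>0\quad(j\in N\cap B),\qquad g(B)_j\ge0\quad(j\in N\setminus B).
$$

By Lemma 3.1, these conditions force $z(B)=z^*$ and hence $B=B^*$, and $B^*$ does satisfy them. So every face has a unique sink.

By Lemma 4.1, the orientation is the same for all $\varepsilon\in(0,\varepsilon_0)$, and the edges at $B$ can be oriented in polynomial time from $z(B)$ and $g(B)$. The global sink is optimal for $(\emptyset,\emptyset)$, so Theorem 4.1 solves the LP from it. $\square$

## 6 Discussion

The orientation of Section 5 is the one defined in [4], and the further properties established there are also visible here. The minimizer of $f_\varepsilon$ is unique, so $p,q,\bar x,\bar y$ depend only on $(A,b,c)$ and form a canonical solution. By (4.3) and complementarity, $\bar x+\tau p$ and $\bar y+\tau q$ are, for large $\tau$, an optimal pair for the LP with $b+q$ and $c-p$ in place of $b$ and $c$.

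These are the closest replacements that make the primal and the dual program feasible. Indeed, (4.3) and (4.4) give

$$
q^T\bigl(Ax-(b+q)\bigr)\ge0\quad\text{for }x\ge0,\qquad p^T\bigl(w-(c-p)\bigr)\le0\quad\text{for }w\le A^Ty,
$$

and these inequalities characterize the two Euclidean projections.

Our algorithm compares the values $v(B)$, which an abstract orientation does not provide. It therefore gives no new bound for finding the sink of a general USO, or for P-matrix linear complementarity problems. We leave open whether the base $\sqrt{1+\sqrt2}\approx1.554$ can be reached from edge orientations alone.
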